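# Output-Feedback Extremum Seeking under Sensing Drift with Optimal Ultimate Bounds at Power-Law Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely extremum seeking can approach an optimum when the performance sensor drifts. The plants are smooth and locally exponentially stable, with known bounds on their constants, unknown order, and a unique optimal parameter in a known box of $\mathbb R^d$. A controller combining integral sliding, parabolic staircase tests, and a tournament achieves an explicit ultimate bound from initial states near equilibrium. It uses neither the disturbance level nor the growth of the cost, and it converges exactly when the disturbance is affine in time.

Let $\bar\nu_0,\bar\nu_1,\bar\nu_2$ bound the disturbance and its first two derivatives, and let the cost grow like the $p$th power of the parameter error. The ultimate error is $O(\sqrt{\min_i\bar\nu_i})$ for $p=2$ and $O([\min_i\bar\nu_i\log^i(e+1/\bar\nu_i)]^{1/p})$ for $p>2$. On every such plant strictly inside the class, these small-noise orders are optimal among deterministic controllers that converge exactly on the class without noise. For $p>2$ and a small drift rate, the optimal leading constant is also found. The price is exhaustive pairwise comparison and growing memory.

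## 1. Introduction

Extremum-seeking control (ESC) tunes the parameter of a stable plant so as to minimize an equilibrium cost that can be measured but is not modeled. Perturbation schemes (Krstić and Wang, 2000; Tan et al., 2006) and sampled-data schemes with a waiting time (Teel and Popović, 2001; Khong et al., 2013) reach a neighborhood of the optimum. Dither-free multivariable sliding-mode search does the same for static maps preceded by linear dynamics (Aminde et al., 2026). Decaying perturbations can give exact convergence (Haring and Johansen, 2017), locally even at an exponential rate (Yilmaz et al., 2024). Bounded measurement errors on static maps are treated by Li et al. (2026).

Sensor drift creates a conflict specific to dynamic plants: waiting removes the transient but lets the drift accumulate. The closest result is Theorem 1 of Kim (2026). For one parameter and a unimodal map with $|J'(\theta)|\ge\alpha_J(|\theta-\theta^\star|)$, an integral sliding-mode (ISM) relay with super-twisting differentiation locally guarantees

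$$
\limsup_{t\to\infty}|\theta(t)-\theta^\star|\le
\alpha_J^{-1}\!\Big(C_\Delta\rho+\frac{\bar\nu_1}{\rho}+h_g\Big)+\rho\tau_{\min}. \tag{1}
$$

Here $\rho$ is the search speed, $C_\Delta$ a lag constant, $h_g$ a deadband, and $\tau_{\min}$ a dwell time.

Theorem 1 below replaces (1) by a bound that vanishes with the disturbance under one fixed tuning. It also permits several parameters, local minima, direct feedthrough, and nondifferentiable disturbances. Theorem 2 is a converse for each individual plant. The table compares the small-noise orders for $J(\theta)-J(\theta^\star)=m|\theta-\theta^\star|^p$.

| Case | Bound (1), tuned to the noise | Theorem 1, one tuning |
|---|---|---|
| No disturbance | positive | $0$ |
| $p=2$ | at least $\sqrt{\bar\nu_1\log(1/\bar\nu_1)}$ | $\sqrt{\min\{\bar\nu_0,\bar\nu_1,\bar\nu_2\}}$ |
| $p>2$ | at least $\bar\nu_1^{1/(2p-2)}$ | $[\min_i\bar\nu_i\log^i(e+1/\bar\nu_i)]^{1/p}$ |

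When the plant order is unknown, no deterministic controller improves the orders in the last column in the worst case, even on scalar unimodal maps (Proposition 2).

Several ingredients are borrowed. The ISM layer is Kim's, and the staircase is a sampled, second-order counterpart of his ramp correction. Cancelling linear drift by readings in the order $b,a,b$ is standard in metrology. The tournament selects a point as in the T-estimators of Birgé (2006), and its preference for the coarsest decisive test follows the idea of Lepskii (1990). Ajtai et al. (2015) study tournaments with imprecise comparisons. Bounding an exact algorithm by disguising a second signal as noise comes from Levant (1998) and Seeber and Haimovich (2023), who solve the analogous problem for differentiators. The contributions here are the staircase estimate, the localization of the tournament, and the masking plant that matches them.

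Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $B(a,r)$ is a closed ball, primes denote parameter derivatives, and $\log^+a=\log\max\{1,a\}$. The positive constants $c$ and $C$ may change between lines. They never depend on the disturbance.

## 2. Extremum-seeking problem with sensing drift

### 2.1. Plant and equilibrium cost

Consider

$$
\dot x=f(x,\theta),\qquad y=h(x,\theta)+\nu,\qquad \dot\theta=u_\theta+d_\theta, \tag{2}
$$

where $x\in\mathbb R^n$ and $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Only $y$ and $\theta$ are measured. Let $f(\ell(\theta),\theta)=0$, and put

$$
J(\theta)=h(\ell(\theta),\theta),\qquad A(\theta)=f_x(\ell(\theta),\theta),\qquad G(\theta)=h_x(\ell(\theta),\theta).
$$

Write $\tilde x=x-\ell(\theta)$ and $\mathcal Z=\{(x,\theta):\theta\in\Theta,\ \|\tilde x\|\le r_x\}$.

### 2.2. Assumptions

**Assumption 1 (Smoothness and local stability).** The maps $f,h$ are $C^2$ near $\mathcal Z$, and $\ell$ is $C^2$ near $\Theta$. For some $\underline p,\lambda>0$, a symmetric $C^1$ matrix function $P$ satisfies on $\Theta$

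$$
\underline pI\preceq P\preceq\bar pI,\qquad \|P'\|\le\bar p_1,\qquad A^\top P+PA\preceq-2\lambda P .
$$

On $\Theta$, the maps $A,\ell',G,J'$ are $L$-Lipschitz and $\|\ell'\|,\|G\|\le L$. On $\mathcal Z$,

$$
\|f(x,\theta)-A(\theta)\tilde x\|\le L\|\tilde x\|^2,\qquad |h(x,\theta)-J(\theta)-G(\theta)\tilde x|\le L\|\tilde x\|^2 .
$$

**Assumption 2 (Unique minimum).** A closed box $S$ of diameter $D$ has its closed $\Delta$-neighborhood in $\Theta$, where $\Delta>0$. The map $J$ has a unique minimizer $\theta^\star$ over $\Theta$, and $\theta^\star\in\operatorname{int}S$.

**Assumption 3 (Disturbances).** The signal $d_\theta$ is measurable, with components bounded in magnitude by $\bar d_\theta$. The sensing disturbance $\nu$ is any real function on $[0,\infty)$.

The *data* are $(\Theta,S,\Delta,r_x,\underline p,\bar p,\bar p_1,\lambda,L)$. Let $\mathcal P(L)$ be the class of plants, of any order, that satisfy Assumptions 1 and 2 with these data. The hypotheses of Kim's theorem imply the present assumptions: take $\lambda=q_P/(2\bar p)$ in his notation, obtain $L$ by compactness, and obtain $S$ from his parameter-domain condition.

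The disturbance enters through the nondecreasing modulus

$$
\omega(T)=\tfrac12\sup_{t\ge0,\ 0\le s\le T}|\nu(t+2s)-2\nu(t+s)+\nu(t)|\in[0,\infty].
$$

For a positive triple $\bar\nu=(\bar\nu_0,\bar\nu_1,\bar\nu_2)$, let $\mathcal N(\bar\nu)$ consist of all $\nu\in W^{2,\infty}$ with $\|\nu^{(i)}\|_\infty\le\bar\nu_i$. On this set,

$$
\omega(T)\le\min\{2\bar\nu_0,\ \bar\nu_1T,\ \bar\nu_2T^2/2\}. \tag{3}
$$

Define $g=J-J(\theta^\star)$, $|\theta|_\star=\|\theta-\theta^\star\|$, and, for $\theta\ne\theta^\star$,

$$
\Lambda(\theta)=\frac1\lambda\log^+\frac{|\theta|_\star^2}{g(\theta)} . \tag{4}
$$

Both main theorems compare the cost gap $g(\theta)$ with the drift that can accumulate in time $\Lambda(\theta)$.

## 3. Output-feedback ISM staircase seeker

Fix $\gamma\in(0,1/2]$ and set

$$
\lambda_1=\frac{\lambda}{1+\gamma},\qquad \sigma=\frac{\lambda-\lambda_1}{2},\qquad \lambda_2=\lambda-\sigma,\qquad K=\sqrt{\bar p/\underline p}.
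$$

Choose $r_1\in(0,r_x]$ and $r_0,\rho>0$ such that

$$
\bar p_1\rho+2\bar pLr_1\le2\sigma\underline p,\qquad K(r_0+L\rho/\lambda_2)<r_1. \tag{5}
$$

### 3.1. Integral-sliding motion

The reference $\xi$ consists of rests and *moves*. A move joins two points of $\Theta$ at constant velocity in time $\tau=\operatorname{diam}\Theta/\rho$, so $\|\dot\xi\|\le\rho$. Apply componentwise

$$
u_\theta\in\dot\xi-k_I\operatorname{Sgn}(\theta-\xi),\qquad k_I>\bar d_\theta,\qquad \xi(0)=\theta(0)\in S,
$$

where $\operatorname{Sgn}$ is the set-valued sign.

**Proposition 1 (Exact motion; Kim, 2026).** *The Filippov solution satisfies $\theta\equiv\xi$.*

*Proof.* Each component $s_i$ of $\theta-\xi$ starts at zero and obeys $\frac{d}{dt}s_i^2\le-2(k_I-\bar d_\theta)|s_i|$ almost everywhere. ∎

### 3.2. Parabolic staircase test

A *test* compares distinct points $a,b\in S$ at a tolerance $\eta>0$. With $r=\|b-a\|$, let

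$$
T=T_0+\frac1{\lambda_1}\log^+\frac{r^2}{\eta},\qquad
N=\max\Big\{1,\Big\lceil\frac{\log(1/r)}{\sigma T}\Big\rceil\Big\},\qquad
\theta_j=a+j^2(b-a). \tag{6}
$$

Here

$$
T_0=\max\{\tau,\ \lambda_1^{-1}\log\max\{2,C_0\},\ 2/(\sigma\sqrt\Delta)\},
$$

and $C_0$, given in the proof of Lemma 2, depends only on the data and $\gamma$.

The test moves to $\theta_{-N}$ and rests there for time $T+\lambda_2^{-1}\log^+(Kr_x/r^2)$. Call the end of this rest $t_{-N}$. For $j=-N+1,\dots,1$, it then moves to $\theta_j$ and rests until $t_j=t_{j-1}+T$. The last three positions are $b,a,b$. The test returns

$$
Y(a,b)=\tfrac12\big[y(t_{-1})-2y(t_0)+y(t_1)\big],\qquad Y(b,a):=-Y(a,b).
$$

### 3.3. Localized tournament

Halving every edge of $S$ a total of $k$ times gives the *level-$k$ cells*. Boundary points are assigned so that these partitions are nested. Let $[a]_k$ be the center of the level-$k$ cell containing $a$. Set

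$$
L_g=\tfrac L2\max\{1,D/\Delta\},\qquad \delta_k=2^{-k}D,\qquad \eta_k=L_g\delta_k^2,\qquad \kappa=\gamma^2/25,
$$

and fix an integer $M$ with $4^{M-1}\kappa\ge1$.

The controller stores an asymmetric relation on cells. For points, $a\prec_kb$ means that the cell of $a$ has been declared better than the cell of $b$ by the end of stage $k$. The relation $\prec_0$ is empty, and $S_k=S$ for $k\le0$. Stage $k=1,2,\dots$ has three steps.

1. Level-$k$ cells inherit all relations between their parents.
2. For each unordered pair of distinct, unrelated cells that both meet $S_{k-M}$, test their centers once at tolerance $\eta_k$. If $Y(a,b)>6\eta_k/\gamma$ for one ordering $(a,b)$ of the centers, declare $a\prec_kb$.
3. With $a,b$ ranging over all level-$k$ centers, compute
$$
U_k(a)=\max\{\|a-b\|:a\not\prec_kb\},\qquad S_k=S\cap\bigcap_aB\big(a,U_k(a)+2\delta_k\big).
$$
Then move to a center $\hat\theta_k$ that minimizes $U_k$.

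A declaration is never revised, so a long test cannot overturn a shorter one that was less exposed to drift. The design uses only the data, $\bar d_\theta$, and $\gamma$. Computation is treated as instantaneous.

## 4. Dynamic reduction along a staircase

### 4.1. Tracking estimate

**Lemma 1 (Tube invariance).** *Suppose that $\|\tilde x(0)\|\le r_0$, $\theta(t)\in\Theta$, and $\|\dot\theta\|\le\rho$. Then $\|\tilde x(t)\|<r_1$ for all $t$, and for $t\ge s\ge0$,*

$$
\|\tilde x(t)\|\le Ke^{-\lambda_2(t-s)}\|\tilde x(s)\|+KL\int_s^te^{-\lambda_2(t-u)}\|\dot\theta(u)\|\,du. \tag{7}
$$

*Proof.* The error satisfies

$$
\dot{\tilde x}=A(\theta)\tilde x+R_f-\ell'(\theta)\dot\theta,\qquad\|R_f\|\le L\|\tilde x\|^2 .
$$

While $\|\tilde x\|\le r_1$, the function $V=\tilde x^\top P(\theta)\tilde x$ obeys

$$
\dot V\le-2\lambda V+(\bar p_1\rho+2\bar pLr_1)\|\tilde x\|^2+2L\sqrt{\bar pV}\,\|\dot\theta\|
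\le-2\lambda_2V+2L\sqrt{\bar pV}\,\|\dot\theta\| .
$$

Comparison for $\sqrt V$ gives (7). For $s=0$, the right side of (7) is at most $K(r_0+L\rho/\lambda_2)<r_1$. Hence $\|\tilde x\|$ never reaches $r_1$. ∎

### 4.2. Cancellation of the first-order transient

A step of size $r$ followed by a wait $T$ generally leaves a transient proportional to $r$. The staircase reduces this factor to $r^2$, which produces the square in (4).

**Lemma 2 (Test accuracy).** *Every staircase lies in $\Theta$ and within distance $\epsilon(\eta)$ of the segment $[a,b]$, where $\epsilon(\eta)\to0$ as $\eta\to0$, uniformly in $a,b$. A test lasts at most $C(1+\log^+(1/r)+\log^+(1/\eta))$. Under the hypotheses of Lemma 1,*

$$
|Y(a,b)-(J(b)-J(a))|\le\eta+\omega(T). \tag{8}
$$

*Proof.* If $N=1$, the staircase stays in $[a,b]$. If $N\ge2$, then $r<1$ and $N\le2\log(1/r)/(\sigma T)$. The distance from $a$ is then at most

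$$
N^2r\le\frac{4r\log^2(1/r)}{\sigma^2T^2}\le\frac4{\sigma^2T_0^2}\le\Delta .
$$

The second expression tends to zero uniformly as $\eta\to0$, because either $r\le\eta^{1/4}$ or $T\ge\log(1/\eta)/(2\lambda_1)$. The duration bound follows from $NT\le T+\sigma^{-1}\log^+(1/r)$.

In the rest of the proof, $C$ depends only on the data and $\gamma$. Put $q=e^{-\lambda_2T}\le1/2$ and $n_j=2-j$. By (7), the initial rest gives $\|\tilde x(t_{-N})\|\le r^2q$. Step $j$ equals $(2j-1)(b-a)$ and has length at most $2n_jr$. Since $\sum_{i\le j}n_iq^{j-i}\le4n_j$, estimate (7) gives, on $[t_{j-1},t_j]$,

$$
\|\tilde x(t)\|+\|\dot\theta(t)\|\le Cn_jr\,e^{-\lambda_2(t-t_{j-1})},\qquad \|\theta(t)-a\|\le n_j^2r. \tag{9}
$$

Introduce the frozen linear model

$$
\dot z=A(a)z-\ell'(a)\dot\theta,\qquad z(t_{-N})=0,\qquad z_j=z(t_j).
$$

Then $\frac d{dt}(\tilde x-z)=A(a)(\tilde x-z)+F$, where

$$
F=(A(\theta)-A(a))\tilde x+R_f-(\ell'(\theta)-\ell'(a))\dot\theta .
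$$

By (9), $\|F(t)\|\le Cn_j^3r^2e^{-\lambda_2(t-t_{j-1})}$ on $[t_{j-1},t_j]$. Moreover, $\|e^{A(a)t}\|\le Ke^{-\lambda t}$ and $\int_0^Te^{-\lambda(T-s)-\lambda_2s}ds\le q/\sigma$. For $j\in\{-1,0,1\}$, variation of constants therefore yields

$$
\|\tilde x(t_j)-z_j\|\le Kr^2q+Cr^2q\sum_{i\le j}n_i^32^{i-j}\le Cr^2q .
$$

For these indices, $\|\tilde x(t_j)\|\le Crq$ and $\|\theta_j-a\|\le r$. Assumption 1 then gives

$$
|h(x(t_j),\theta_j)-J(\theta_j)-G(a)z_j|\le Cr^2q. \tag{10}
$$

It remains to bound the linear terms. They satisfy $z_j=e^{A(a)T}z_{j-1}+(2j-1)\Gamma$, where

$$
\Gamma=-\frac1\tau\int_0^\tau e^{A(a)(T-s)}\ell'(a)(b-a)\,ds,\qquad\|\Gamma\|\le Crq .
$$

The forcing is affine in $j$. Thus $\chi_j=z_j-2z_{j-1}+z_{j-2}$ obeys $\chi_j=e^{A(a)T}\chi_{j-1}$ for $3-N\le j\le1$. Since $\|\chi_{2-N}\|\le CNrq$,

$$
\|\chi_1\|\le CNrq^N=Cr\,e^{-\sigma NT}\,Ne^{-\lambda_1NT}\le Cr^2e^{-\lambda_1T}. \tag{11}
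$$

The last step uses $e^{-\sigma NT}\le r$ and $e^{-\lambda_1T}\le1/2$.

By (10) and (11), the plant contributes at most $C_0r^2e^{-\lambda_1T}$ to the test error, for a constant $C_0$. Only $T\ge\max\{\tau,\lambda_1^{-1}\log2\}$ was used to obtain $C_0$, so the definition of $T_0$ is not circular. By (6), this contribution is at most $\eta$. The disturbance contributes at most $\omega(T)$. ∎

## 5. Order recovery and ultimate bound

The square root of the cost gap is Lipschitz, by the usual proof of Glaeser's inequality. For $\theta\in S$, the step $-J'(\theta)^\top/(2L_g)$ has length at most $LD/(2L_g)\le\Delta$, so it ends in $\Theta$. Taylor's inequality at its endpoint gives $0\le g(\theta)-\|J'(\theta)\|^2/(4L_g)$. Hence $\sqrt g$ is $\sqrt{L_g}$-Lipschitz on $S$. In particular,

$$
g(a)\le L_g|a|_\star^2\le\eta_0,\qquad \big|\sqrt{g([a]_k)}-\sqrt{g(a)}\big|\le\sqrt{\eta_k}\qquad(a\in S). \tag{12}
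$$

**Lemma 3 (Nested search sets).** *For arbitrary test outcomes and $k\ge1$, the set $S_k$ is convex and $\hat\theta_k\in S_k\subset S_{k-1}$. If $b\in S$ and no $a$ satisfies $a\prec_kb$, then $b\in S_k$.*

*Proof.* Convexity is immediate. For centers $a,b$, asymmetry gives $\|a-b\|\le\max\{U_k(a),U_k(b)\}$. Thus $\|a-\hat\theta_k\|\le U_k(a)$ for every center $a$, and $\hat\theta_k\in S_k$.

Let $k\ge2$, and let $a$ be a level-$k$ center with parent center $a'$. Then $\|a-a'\|=\delta_k/2$, and inheritance gives $U_k(a)\le U_{k-1}(a')+\delta_k$. The ball attached to $a$ therefore lies in the ball attached to $a'$, so $S_k\subset S_{k-1}$.

Finally, an unbeaten $b$ satisfies $\|a-b\|\le U_k(a)+\delta_k/2$ for every center $a$. ∎

With $T_1=T_0+\lambda_1^{-1}\log(34/\kappa)$ and $\sup\emptyset=0$, define the residual radius

$$
R_\nu=\sup\Big\{|\theta|_\star:\ \theta\in S\setminus\{\theta^\star\},\ \ (1-\gamma)g(\theta)<\omega\big(T_1+(1+\gamma)\Lambda(\theta)\big)\Big\}. \tag{13}
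$$

Call $b\in S$ *exterior* if $|b|_\star>R_\nu$. For such $b$, let $k(b)$ be the least $k$ with $\eta_k\le\kappa g(b)$. By (12), $k(b)\ge1$.

**Lemma 4 (Order recovery).** *If $\|\tilde x(0)\|\le r_0$, every exterior point $b$ satisfies $\theta^\star\prec_{k(b)}b$.*

*Proof.* **Step 1: a bound on test outcomes.** Let $b$ be exterior and $1\le k\le k(b)$, so that $\eta_k>\kappa g(b)/4$. Let $a,a'\in S$ satisfy

$$
|a|_\star\le|b|_\star,\qquad |a'|_\star\le|b|_\star,\qquad g(a)\le\eta_k .
$$

Suppose that their cells are tested at stage $k$. The centers are at distance $r\le2|b|_\star+\delta_k$, so (12) gives

$$
\frac{r^2}{\eta_k}\le\frac{8|b|_\star^2}{\eta_k}+\frac2{L_g}\le\frac{34}\kappa\,\frac{|b|_\star^2}{g(b)} .
$$

Hence $T\le T_1+(1+\gamma)\Lambda(b)$. Because $b$ is exterior, $\omega(T)\le(1-\gamma)g(b)$. Also $g([a]_k)\le4\eta_k$ by (12). Lemma 2 now gives

$$
Y([a]_k,[a']_k)\ge g([a']_k)-5\eta_k-(1-\gamma)g(b). \tag{14}
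$$

**Step 2: tests involving $b$.** Take $a'=b$. By (12), $g([b]_k)\ge g(b)-2\sqrt{g(b)\eta_k}$, so

$$
Y([a]_k,[b]_k)\ge\gamma g(b)-2\sqrt{g(b)\eta_k}-5\eta_k\ge-(5+1/\gamma)\eta_k\ge-6\eta_k/\gamma. \tag{15}
$$

Such a test cannot declare $b\prec_ka$.

At $k=k(b)$ one has $g(b)\ge25\eta_k/\gamma^2$. The second expression in (15) is then at least $(15/\gamma-5)\eta_k>6\eta_k/\gamma$. The two cells are also distinct at this level, since $g([b]_k)\ge81\eta_k>g([a]_k)$. This proves the following statement.

> (∗) If $b$ is exterior, $|a|_\star\le|b|_\star$, $g(a)\le\eta_{k(b)}$, and the level-$k(b)$ cells of $a$ and $b$ meet $S_{k(b)-M}$, then $a\prec_{k(b)}b$.

**Step 3: neither point is discarded too early.** Let $j=k(b)-M$. By (∗) with $a=\theta^\star$, it suffices to show that $b,\theta^\star\in S_j$. This is clear if $j\le0$. Otherwise,

$$
\eta_j=4^{M-1}\eta_{k(b)-1}>4^{M-1}\kappa g(b)\ge g(b).
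$$

Suppose that some $a\in\{b,\theta^\star\}$ lies outside $S_j$. By Lemma 3, a test at some stage $i\le j$ declared $a'\prec_ia$ for some $a'$. Note that $g(a)\le g(b)\le\eta_i$. There are three cases.

- If $|a'|_\star\le|b|_\star$, then (14) gives $Y([a]_i,[a']_i)\ge-6\eta_i$, which excludes the declaration.
- If $|a'|_\star>|b|_\star$, then $a'$ is exterior. For $i\le k(a')$, inequality (15) with $a'$ in place of $b$ excludes the declaration.
- If $|a'|_\star>|b|_\star$ and $i>k(a')$, then $g(a)\le\eta_{k(a')}$. The level-$k(a')$ cells of $a$ and $a'$ contain the tested cells, so they meet $S_{i-M}\subset S_{k(a')-M}$. By (∗), $a\prec_{k(a')}a'$. The pair was therefore not tested at stage $i$.

Each case is a contradiction. ∎

**Theorem 1 (Ultimate bound).** *Let Assumptions 1–3 hold, with $\theta(0)\in S$ and $\|\tilde x(0)\|\le r_0$. The closed loop of Section 3 is forward complete, remains in $\mathcal Z$, satisfies $\|\dot\theta\|\le\rho$, and makes finitely many moves in bounded time. For $k\ge1$,*

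$$
S_k\subset B\big(\theta^\star,\max\{R_\nu,R_k\}+3\delta_k\big),\qquad R_k:=\max\{|\theta|_\star:\theta\in S,\ g(\theta)\le\eta_k/\kappa\}. \tag{16}
$$

*Moreover, with all probing motion included,*

$$
\limsup_{t\to\infty}\|\theta(t)-\theta^\star\|\le R_\nu,\qquad \limsup_{t\to\infty}\|J'(\theta(t))\|\le LR_\nu . \tag{17}
$$

*If $\nu$ is affine in time, with any offset and slope, then $(x,\theta)\to(\ell(\theta^\star),\theta^\star)$.*

*Proof.* Each stage has finite duration and contains at least one move, and each move lasts $\tau$. Proposition 1 and Lemmas 1 and 2 then give the first assertions.

Put $R=\max\{R_\nu,R_k\}$. A point $b\in S$ with $|b|_\star>R$ is exterior and has $k(b)\le k$. By Lemma 4, $\theta^\star\prec_kb$. Hence $U_k([\theta^\star]_k)\le R+\delta_k/2$, and the ball attached to $[\theta^\star]_k$ lies in $B(\theta^\star,R+3\delta_k)$. This proves (16).

Stage $k$ starts and ends in the convex set $S_{k-M}$. By Lemma 2, the whole stage stays within $\delta_k+\epsilon(\eta_k)$ of that set. Compactness and uniqueness of the minimizer give $R_k\to0$. The first bound in (17) follows, and the second uses $J'(\theta^\star)=0$.

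For affine $\nu$, one has $\omega\equiv0$ and $R_\nu=0$, so $\theta\to\theta^\star$. Moves have fixed duration, so $\dot\theta\to0$. Then (7) gives $\tilde x\to0$. ∎

An initial rest extends Theorem 1 to any set of states that the frozen plant brings into $\|\tilde x\|\le r_0$ in a known time.

To state the rates, define

$$
\varepsilon_2=\min_{0\le i\le2}\bar\nu_i,\qquad \varepsilon_p=\min_{0\le i\le2}\bar\nu_i\log^i(e+1/\bar\nu_i)\quad(p>2).
$$

**Corollary 1 (Power-law growth).** *In Theorem 1, suppose that $g(\theta)\ge m|\theta|_\star^p$ on $S$, with $m>0$ and $p\ge2$. Then $R_\nu\le C\varepsilon_p^{1/p}$ for all $\nu\in\mathcal N(\bar\nu)$. If $r\in(0,1/2]$ and $r\ge R_\nu$, a stage with $S_k\subset B(\theta^\star,2r)$ ends by time $Cr^{-d(p-2)}\log^2(1/r)$. The constants depend only on the data, $\gamma$, $m$, and $p$.*

*Proof.* The growth condition gives

$$
\Lambda(\theta)\le\lambda^{-1}\log^+\big(|\theta|_\star^{2-p}/m\big). \tag{18}
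$$

By (3), every point counted in (13) satisfies

$$
|\theta|_\star^p\le C\bar\nu_i\big(1+(p-2)\log^+(1/|\theta|_\star)\big)^i,\qquad i=0,1,2 .
$$

For each $i$, either $|\theta|_\star^p\le\bar\nu_i$ or $\log^+(1/|\theta|_\star)\le\log^+(1/\bar\nu_i)$. This proves the first claim.

Take the first $k\ge1$ with $\eta_k\le\kappa mr^p$ and $3\delta_k\le r$. Then (16) gives the inclusion, while $\eta_k\ge cr^p$ and $k\le C\log(1/r)$. For $j\le k$, (16) also gives $\operatorname{diam}S_{j-M}\le C\eta_j^{1/p}$. This set meets at most $C\eta_j^{d(1/p-1/2)}$ level-$j$ cells. Stage $j$ thus contains at most $Cr^{-d(p-2)}$ tests. Distinct centers are at least $c2^{-j}$ apart, so each test lasts at most $Cj$ by Lemma 2. Summing over $j\le k$ gives the time bound. ∎

**Remark 1 (Comparison with the relay bound).** Let $d=1$ and $g=m|\theta|_\star^p$, and fix the auxiliary constants in Kim's theorem. Every admissible $\alpha_J$ satisfies $\alpha_J(r)\le mpr^{p-1}$. Since $C_\Delta\rho+\bar\nu_1/\rho\ge2\sqrt{C_\Delta\bar\nu_1}$, the right side of (1) is at least $c\bar\nu_1^{1/(2p-2)}$. His recovery condition also forces $\tau_{\min}\ge c\log(1/\rho)$ for small $\rho$. For $p=2$, balancing $\bar\nu_1/\rho$ against $\rho\tau_{\min}$ gives the other entry in the table of Section 1. Bound (1) does not improve when $\bar\nu_0$ or $\bar\nu_2$ decreases.

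## 6. Limits of achievable accuracy

Fix $L'<L$, a plant $\Sigma\in\mathcal P(L')$, and $\theta(0)\in S$. The symbols $J,g,\theta^\star,\Lambda$ refer to $\Sigma$. All plants in this section start at equilibrium.

A *seeker* is any deterministic causal rule that produces a measurable signal $\theta(t)\in\Theta$ from $y$. No limit is imposed on its rate or memory. A *run* is a closed-loop solution on $[0,\infty)$, and a noise-free run is assumed to exist for each plant considered. A seeker is *exact* on a class if $\theta$ converges to the minimizer in every noise-free run on that class. The seeker of Section 3 is exact on $\mathcal P(L)$.

For a given seeker, let $E(\bar\nu)$ be the supremum of $\limsup_{t\to\infty}|\theta(t)|_\star$ over its runs on $\Sigma$ with $\nu\in\mathcal N(\bar\nu)$.

### 6.1. Masking cascade

For $\phi\in C^2(\mathbb R^d)$, write

$$
\operatorname{osc}\phi=\max_\Theta\phi-\min_\Theta\phi,\qquad\|\phi\|_*=\max_\Theta\max\{\|\phi'\|,\|\phi''\|\}.
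$$

Set $\lambda_3=\lambda(1+\gamma)/(1-\gamma)$, $\delta_L=\min\{1,L-L'\}$, and $c_0=\gamma\delta_L^2/4$.

**Lemma 5 (A cost change disguised as drift).** *Let $T>0$, $\|\phi\|_*\le c_0e^{-\lambda_3T}$, and $H=\operatorname{osc}\phi$. There is a plant $\Sigma_\phi$ that satisfies Assumption 1 with constant $L$ and has equilibrium map $J+\phi$, up to an additive constant. Every noise-free run on $\Sigma_\phi$ gives a run on $\Sigma$ with the same $\theta$ and with*

$$
|\nu|\le H/2,\qquad|\dot\nu|\le H/T,\qquad|\ddot\nu|\le2H/(\gamma T^2), \tag{19}
$$

$$
\limsup_{t\to\infty}|\dot\nu|\le\frac1T\Big(\limsup_{t\to\infty}\phi(\theta(t))-\liminf_{t\to\infty}\phi(\theta(t))\Big). \tag{20}
$$

*Proof.* Subtract a constant so that $|\phi|\le H/2$ on $\Theta$. Put

$$
\mu=\lambda/\gamma,\qquad N_1=\lceil\mu T\rceil,\qquad N_2=\lceil\gamma\mu T\rceil,\qquad N_3=N_1+N_2 .
$$

Let $(w_i)_{i\in\mathbb Z}$ be the convolution of the uniform probability vectors on $\{1,\dots,N_1\}$ and $\{1,\dots,N_2\}$. It is supported on $\{2,\dots,N_3\}$. Its first and second differences have $\ell^1$ norms at most $2/N_1$ and $4/(N_1N_2)$.

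Form $\Sigma_\phi$ by appending to $\Sigma$ the chain of lags

$$
\dot\zeta_i=\mu(\zeta_{i-1}-\zeta_i)\quad(1\le i\le N_3),\qquad\zeta_0=\phi(\theta),
$$

and adding $\nu:=\sum_iw_i\zeta_i$ to the output. The equilibrium map is $J+\phi$. The original states are unaffected, so the seeker receives exactly the output of $\Sigma$ with disturbance $\nu$.

All $\zeta_i$ remain in $[-H/2,H/2]$. Since $w_0=w_1=0$,

$$
\dot\nu=\mu\sum_{i=1}^{N_3}(w_{i+1}-w_i)\zeta_i,\qquad
\ddot\nu=\mu^2\sum_{i=0}^{N_3}(w_{i+2}-2w_{i+1}+w_i)\zeta_i
$$

almost everywhere. This proves (19). Each $\zeta_i$ approaches the interval between the lower and upper limits of $\phi(\theta(t))$. The coefficients in $\dot\nu$ sum to zero, so subtracting the midpoint of that interval gives (20).

To verify Assumption 1, put $\beta=1-\gamma$ and take as states $z_i=v_i\zeta_i$, where $v_i=\beta^{i-N_3}/\delta_L$. The added state matrix $A_0$ has diagonal $-\mu$ and subdiagonal $\mu\beta$. Thus

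$$
A_0+A_0^\top\preceq-2\mu\gamma I=-2\lambda I,\qquad \|A_0\|\le2\mu,
$$

and $\operatorname{diag}(P,\bar pI)$ is an admissible Lyapunov matrix. The added output row $(w_i/v_i)$ has norm at most $\delta_L$. The added equilibrium is $v\phi(\theta)$.

Using $N_3\le(1+\gamma)\mu T+2$ and $\log(1/\beta)\le\gamma/(1-\gamma)$ gives

$$
\|v\|\le\frac{\beta^{-N_3}}{\gamma\delta_L}\le\frac{4e^{\lambda_3T}}{\gamma\delta_L},\qquad\text{so}\qquad\|v\|\,\|\phi\|_*\le\delta_L .
$$

Also $\|\phi\|_*\le\delta_L$. The added dynamics and output are linear in $z$, so the quadratic remainders are unchanged. Each bound involving $L'$ therefore grows by at most $\delta_L$. ∎

### 6.2. Lower bound for each plant

Define

$$
g_0=\min_{\Theta\setminus\operatorname{int}S}g>0,\qquad \Omega(T)=\min\{2\bar\nu_0,\ \bar\nu_1T,\ \gamma\bar\nu_2T^2/2\}.
$$

**Theorem 2 (Converse).** *There are $c,T_2>0$, depending only on the data, $L'$, and $\gamma$, such that every seeker exact on $\mathcal P(L)$ satisfies the following on every $\Sigma\in\mathcal P(L')$.*

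*(a) $E(\bar\nu)\ge c\sqrt{\min\{1,g_0,\bar\nu_0,\bar\nu_1,\bar\nu_2\}}$.*

*(b) $E(\bar\nu)\ge(1-\gamma)|b|_\star$ for each $b\in S\setminus\{\theta^\star\}$ such that*

$$
T:=\frac{1-\gamma}{1+\gamma}\Lambda(b)-T_2>0,\qquad g(b)<\min\{g_0,\Omega(T)\}. \tag{21}
$$

*Proof.* Suppose that $\phi$ satisfies, for some $T>0$,

$$
\|\phi\|_*<c_0e^{-\lambda_3T},\qquad\operatorname{osc}\phi<\min\{g_0,\Omega(T)\}. \tag{22}
$$

Let $\tilde\theta$ minimize $J+\phi$ over $\Theta$. Then $g(\tilde\theta)\le\operatorname{osc}\phi<g_0$, so $\tilde\theta\in\operatorname{int}S$. Adding a small positive multiple of $\|\theta-\tilde\theta\|^2$ to $\phi$ preserves (22) and makes this minimizer unique. Hence $\Sigma_\phi\in\mathcal P(L)$, and its noise-free run converges to $\tilde\theta$. By (19), the same motion occurs on $\Sigma$ with some $\nu\in\mathcal N(\bar\nu)$. Therefore $E(\bar\nu)\ge|\tilde\theta|_\star$.

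For (a), take $T=1$ and

$$
s=\tfrac12c_0e^{-\lambda_3},\qquad r^2=\tfrac\gamma4\min\{1,g_0,\bar\nu_0,\bar\nu_1,\bar\nu_2\},\qquad \phi(\theta)=sr^2\sin\big(u^\top(\theta-\theta^\star)/r\big),
$$

where $u$ is a unit vector. Then (22) holds. The gradient of $J+\phi$ is $L$-Lipschitz, has norm $sr$ at $\theta^\star$, and vanishes at $\tilde\theta$. Thus $|\tilde\theta|_\star\ge sr/L$.

For (b), fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1-\gamma)$ and vanishes outside the open unit ball. Choose $H$ with $g(b)<H<\min\{2g(b),g_0,\Omega(T)\}$, and put $\phi(\theta)=H\psi((\theta-\theta^\star)/|b|_\star)$. Since $\Lambda(b)>0$,

$$
\|\phi\|_*\le C\frac{g(b)}{|b|_\star^2}=Ce^{-\lambda\Lambda(b)}=Ce^{-\lambda_3(T+T_2)} .
$$

Choosing $T_2$ with $Ce^{-\lambda_3T_2}<c_0$ gives (22). Wherever $|\theta|_\star\le(1-\gamma)|b|_\star$, one has $(g+\phi)(\theta)\ge H>(g+\phi)(b)$. Hence $|\tilde\theta|_\star>(1-\gamma)|b|_\star$. ∎

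In view of (3), conditions (13) and (21) have the same form. They differ by factors $1+O(\gamma)$, additive constants in the time, and the coefficient of $\bar\nu_2$. For power-law minima this determines the optimal accuracy.

**Corollary 2 (Optimal orders and leading constant).** *Let $\Sigma\in\mathcal P(L')$ satisfy $\min_{|\theta|_\star=r}g(\theta)=(m+o(1))r^p$ as $r\to0$, with $m>0$ and $p\ge2$. Let $E^*(\bar\nu)$ be the infimum of $E(\bar\nu)$ over seekers exact on $\mathcal P(L)$. For small $\varepsilon_p$, with constants that may depend on $\Sigma$,*

$$
c\,\varepsilon_p^{1/p}\le E^*(\bar\nu)\le C\varepsilon_p^{1/p}. \tag{23}
$$

*If $p>2$ and $\bar\nu_1\to0$ with $\bar\nu_0,\bar\nu_2$ fixed, then*

$$
E^*(\bar\nu)\sim R_*:=\Big(\frac{p-2}{p\,m\lambda}\,\bar\nu_1\log\frac1{\bar\nu_1}\Big)^{1/p}. \tag{24}
$$

*The seeker of Section 3 attains the upper bound in (23), and attains (24) within the factor $((1+\gamma)/(1-\gamma))^{1/p}+o(1)$.*

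*Proof.* By compactness, $g\ge m_0|\theta|_\star^p$ on $S$ for some $m_0>0$. Corollary 1 gives the upper bound in (23). Theorem 2(a) gives the lower bound for $p=2$.

Let $p>2$, and let $b_r$ minimize $g$ on the sphere $|\theta|_\star=r$. Then

$$
\Lambda(b_r)=\frac{p-2}\lambda\log\frac1r+O(1). \tag{25}
$$

For small $\varepsilon_p$, its definition implies $\bar\nu_i\ge\varepsilon_p^2$, and hence $\varepsilon_p\le C\bar\nu_i\log^i(1/\varepsilon_p)$, for each $i$. Take $r^p=c_1\varepsilon_p$ with $c_1\le1$. By (25), the time in (21) satisfies $T\ge c\log(1/\varepsilon_p)$. Thus $\Omega(T)\ge c\varepsilon_p$, with $c$ independent of $c_1$. A small fixed $c_1$ makes (21) hold for $b_r$, which completes (23).

For (24), fix $s>0$ and take $r=sR_*$. By (25),

$$
g(b_r)\sim s^pmR_*^p,\qquad\bar\nu_1\Lambda(b_r)\sim mR_*^p .
$$

For small $\bar\nu_1$, the time in (21) has $\Omega(T)=\bar\nu_1T$. If $s^p<(1-\gamma)/(1+\gamma)$, Theorem 2(b) therefore gives $E^*\ge(1-\gamma)sR_*$ eventually.

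Conversely, uniformly over $\theta\in S$ with $|\theta|_\star\ge sR_*$, one has $g(\theta)\ge(1-o(1))s^pmR_*^p$. On the same set, (18) with $m_0$ gives $\bar\nu_1\Lambda(\theta)\le(1+o(1))mR_*^p$. Also $\bar\nu_1T_1=o(R_*^p)$. If $s^p>(1+\gamma)/(1-\gamma)$, no such point is eventually counted in (13), so $R_\nu\le sR_*$.

Since $E^*$ does not depend on $\gamma$, letting $\gamma\to0$ proves (24). ∎

### 6.3. Scalar unimodal maps and recovery

The lower bounds do not rely on allowing multimodal maps, and their orders do not rely on exactness.

**Proposition 2 (Optimality in the unimodal class).** *Let $d=1$ and $g=m|\theta|_\star^p$ on $\Theta$, with $p\ge2$. The lower bounds in (23) and (24) hold for seekers that are exact only on those plants in $\mathcal P(L)$ whose map $\tilde J$ and minimizer $\tilde\theta$ satisfy*

$$
\tilde J'(\theta)\operatorname{sgn}(\theta-\tilde\theta)\ge m'|\theta-\tilde\theta|^{p-1}\qquad(\theta\in\Theta) \tag{26}
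$$

*for some $m'>0$. There is also a fixed $m'>0$ with the following property for small $\varepsilon_p$. Every seeker, even one tuned to $\bar\nu$, has ultimate error at least $c\varepsilon_p^{1/p}$ either on $\Sigma$ with some $\nu\in\mathcal N(\bar\nu)$, or without noise on a plant in $\mathcal P(L)$ satisfying (26).*

*Proof.* For $p=2$, use the sine in the proof of Theorem 2(a), with $s$ reduced to at most $m$. Then $(J+\phi)''\ge m$, which gives (26).

For $p>2$, choose $\Psi\in C^2(\mathbb R)$ with $\Psi(u)=|u|^p$ for $|u|\ge1+\gamma$. Require its only critical point to be $u=1$, with $\Psi(1)=1$ and $\Psi''(1)>0$. Then $\Psi'(u)\operatorname{sgn}(u-1)\ge c|u-1|^{p-1}$ on $\mathbb R$. For small $r$, put

$$
\phi(\theta)=mr^p\big(\Psi(u)-|u|^p\big),\qquad u=(\theta-\theta^\star)/r .
$$

The map $J+\phi$ has the unique minimizer $\theta^\star+r$ and satisfies (26) with $m'$ independent of $r$. Moreover,

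$$
\|\phi\|_*\le Cr^{p-2},\qquad\operatorname{osc}\phi\le\big(2(1+\gamma)^p-1\big)mr^p .
$$

After enlarging $T_2$, this $\phi$ can replace the bump in Theorem 2(b) and Corollary 2. The extra factor $2(1+\gamma)^p-1$ tends to one as $\gamma\to0$, so both lower bounds persist.

Finally, fix $\gamma=1/2$. In either case the minimizers of $\Sigma$ and $\Sigma_\phi$ are at least $c\varepsilon_p^{1/p}$ apart. By Lemma 5, any seeker has a motion common to both plants. Its ultimate error is at least half that distance for one of them. ∎

The seeker of Section 3 trusts its early measurements forever. The last result shows that a seeker able to recover from arbitrary initial bursts of drift must lose accuracy.

**Proposition 3 (Cost of recovery).** *Let $d=1$ and $g=m|\theta|_\star^2$ on $\Theta$. Suppose that a seeker has ultimate error at most $R$ on all of $\mathcal P(L)$, for every $\nu\in W^{2,\infty}$ with $\limsup_{t\to\infty}|\dot\nu|\le\bar\nu_1$. Then $R\ge c\sqrt{\bar\nu_1\log(1/\bar\nu_1)}$ for small $\bar\nu_1$.*

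*Proof.* It suffices to treat $0<R\le\bar\nu_1^{1/4}$. Apply Lemma 5 with $\phi=-6mR(\theta-\theta^\star)$ and $T=\log(1/\bar\nu_1)/(8\lambda_3)$. For small $\bar\nu_1$, the plant $\Sigma_\phi$ belongs to $\mathcal P(L)$ and has minimizer $\theta^\star+3R$. Its noise-free run has all limit points within $R$ of that minimizer. By (20), the corresponding run on $\Sigma$ has $\limsup|\dot\nu|\le12mR^2/T$. Its ultimate error is at least $2R$, so the hypothesis forces $12mR^2/T>\bar\nu_1$. ∎

## 7. Conclusion

For smooth, locally stable plants with known bounds and a unique optimum, one fixed controller removes the lag, deadband, and dwell terms of (1). Its residual is obtained by comparing each cost gap with the drift accumulated over the time $\Lambda$ in (4). A chain of lags can hide a cost change for essentially the same time. This gives optimal orders at power-law minima, and the optimal constant for $p>2$ under a small drift rate.

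The optimality concerns accuracy only. The number of tests grows exponentially with $d$, and memory grows unless the search is stopped at a finite stage. The output is sampled, but the sliding layer acts in continuous time. The lower bounds concern deterministic seekers and plants of unknown order, and their logarithmic factors use $O(\log(1/\varepsilon_p))$ additional states. The optimal constant for $p=2$, and the optimal accuracy under a known bound on the order, are not determined here.
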